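# The Price of Static Allocation in Linear Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask on which arm sets a static allocation can compete with the oracle allocation in linear best-arm identification. Specially built arm sets in $\mathbb R^d$ are known on which every static allocation loses a factor of order $d$ for some parameter. We show that this happens on *every* arm set with polynomially many arms. More generally, with $d^m$ arms and $m\le d^{1/2-\epsilon}$, the loss is always at least of order $d/m^2$, and we construct arm sets that attain this order. A bounded loss first becomes possible with $\exp(\tilde\Theta(\sqrt d))$ arms. Finally, we determine all the arm sets on which nothing is lost: up to a linear change of coordinates, their convex hull is a box $[a,1]\times[-1,1]^{d-1}$.

## 1 Introduction

In best-arm identification, a learner samples noisy rewards until it can name the best of $K$ arms with a prescribed confidence. In the multi-armed bandit (MAB) model, a good learner adapts, moving its effort to the arms that remain in contention [6]. The classical exception is the case of two Gaussian arms with equal variances, where sampling both equally often is asymptotically optimal whatever their means [10].

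Soare, Lazaric and Munos [14] studied this problem when the arms are vectors in $\mathbb R^d$ and the rewards are linear. They defined an *oracle* allocation, which is tuned to the unknown parameter, and two *static* allocations, $G$ and $\mathcal{XY}$, which depend only on the arm set. Their experiment uses the canonical basis together with one arm very close to $e_1$. There the static budgets grow with $d$, while the oracle's budget does not. Fiez et al. [7, Prop. 1] later proved that there exists an arm set on which all static allocations lose a factor of order $d$. Adaptive strategies that approach the oracle as the error probability tends to zero are now available [2, 9].

These separations rely on arm sets chosen for the purpose. They do not tell an experimenter with a given arm set whether a single design could serve for all parameters. We show that the separation requires no special geometry, only that the arms be not too numerous. The table gives the smallest worst-case loss of a static allocation, over all arm sets of a given size that span $\mathbb R^d$.

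| Number of arms allowed | Smallest possible loss | Result |
|---|---|---|
| between $d$ and $o(d^2)$ | $(1/2-o(1))\,d$ | Theorem 2 |
| $d^m$, with $m\le d^{1/2-\epsilon}$ | $\Theta_\epsilon(d/m^2)$ | Theorems 1 and 3 |
| $\exp(\tilde\Theta(\sqrt d))$ | becomes bounded | Theorems 1 and 3 |
| $2^{d-1}$ | becomes exactly $1$ | Theorem 4 |

Two recent works are closest to this one. Maiti, Xu and Jamieson [12] compare adaptive and static sampling in the *minimax* sense, for $\varepsilon$-good arms. Their bounds limit the gain of adaptivity to $O(\log K)$, so a polynomial gain needs a very large arm set. We compare the two parameter by parameter and find the reverse: a small arm set forces a polynomial gain. Maynard-Zhang et al. [13] observe that only adjacent vertices of the convex hull of the arms matter for identification, and use this to build a static design for non-stationary rewards. Their observation is our starting point.

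## 2 Preliminaries

**The setting.** Let $d\ge2$, and let $\mathcal X\subset\mathbb R^d$ be a set of $K$ arms that spans $\mathbb R^d$. Pulling $x$ returns $x^\top\theta$ plus independent $\mathcal N(0,1)$ noise. We write $\Theta$ for the set of parameters with a unique best arm $x^*=x^*(\theta)$. Let $P=\operatorname{conv}\mathcal X$, and let $\mathcal E$ be the set of vectors $x-x'$ such that $[x,x']$ is an edge of $P$. The Euclidean norm is $\|\cdot\|$.

A *design* is a probability distribution $\lambda$ on $\mathcal X$, with matrix $\Lambda_\lambda=\sum_x\lambda(x)xx^\top$. Define
$$\|y\|_\lambda=\sup\{y^\top u:\ u^\top\Lambda_\lambda u\le1\}.$$
This equals $\|y\|_{\Lambda_\lambda^{-1}}$ when $\Lambda_\lambda$ is invertible. It is infinite when $y$ is outside the span of the support of $\lambda$. If $\Lambda_\mu\succeq c\Lambda_\lambda$ with $c>0$, then $\|y\|_\mu^2\le\|y\|_\lambda^2/c$.

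**The problem.** Following [14], the cost of a design and the complexity of the oracle are
$$\rho(\lambda,\theta)=\max_{x\ne x^*}\frac{\|x^*-x\|_\lambda^2}{((x^*-x)^\top\theta)^2},\qquad H_{\rm LB}(\theta)=\min_\lambda\rho(\lambda,\theta).$$
We define the *price* of a design, and the price of static allocation on $\mathcal X$, by
$$\Gamma(\lambda)=\sup_{\theta\in\Theta}\frac{\rho(\lambda,\theta)}{H_{\rm LB}(\theta)},\qquad \Gamma^*(\mathcal X)=\inf_\lambda\Gamma(\lambda).$$
Both are at least $1$ and are invariant under invertible linear maps of the arms. The ratio does not change when $\theta$ is multiplied by a positive number, so a bound on $\|\theta\|$ would make no difference.

**The multi-armed bandit case.** Suppose that $\mathcal X$ is the canonical basis. When two arms nearly tie for first place, the oracle divides almost all its budget between them. Any fixed design gives some pair of arms a total weight of at most $2/d$, and so loses a factor $d/2$. This argument uses the fact that every pair of arms can tie for first place, which fails for general arm sets.

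**Technical tools.** The Elfving norm of the arm set is
$$\|y\|_{\mathcal X}=\min\Big\{\sum_x|c_x|:\ \sum_xc_xx=y\Big\}=\max\Big\{y^\top u:\ \max_{x\in\mathcal X}|x^\top u|\le1\Big\},$$
where the two expressions agree by linear programming duality. Every point of $P$ has Elfving norm at most $1$.

**Proposition 1** (Elfving [5]; Kiefer and Wolfowitz [11]). *For every $y$, $\min_\lambda\|y\|_\lambda=\|y\|_{\mathcal X}$. There is a design $\lambda^G$ with $\max_{x\in\mathcal X}\|x\|_{\lambda^G}^2=d$.*

We also use three standard facts about polytopes (see [16]).

**Proposition 2.**

*(a) For each vertex $v$ of $P$, let $C_v$ be the cone generated by the edges leaving $v$. Then $P=\bigcap_v(v+C_v)$.*

*(b) For a linear function $\phi$ and a number $c$, the vertices with $\phi\ge c$ induce a connected subgraph of the edge graph of $P$.*

*(c) Every edge of a Minkowski sum of polytopes is parallel to an edge of one of the summands.*

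## 3 The Price of a Static Allocation

**Edges.** The oracle is hardest to match when just two adjacent vertices compete. It then needs to estimate a single direction, and Proposition 1 gives its cost.

**Lemma 1.** *For every design $\lambda$,*
$$\Gamma(\lambda)=\max_{y\in\mathcal E}\frac{\|y\|_\lambda^2}{\|y\|_{\mathcal X}^2}.$$

The reduction to edges, and the way the proof isolates one edge, follow [13]. The criterion in [13] is $\max_{y\in\mathcal E}\|y\|^2_\lambda$. Ours is its standardized version in the sense of Dette [3], so it depends on the directions of the edges and not on their lengths.

Since $\|y\|_\lambda^2=\sup_u(2y^\top u-u^\top\Lambda_\lambda u)$, the function $\Gamma$ is convex and lower semicontinuous. In particular, the infimum defining $\Gamma^*$ is attained.

**The $G$ and $\mathcal{XY}$ allocations.** Let $\lambda^{\mathcal{XY}}$ minimize $\max_{x,x'}\|x-x'\|_\lambda$. The first inequality below is implicit in the gauge bound of [7].

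**Lemma 2.** *On every arm set, $\Gamma(\lambda^G)\le d$ and $\Gamma(\lambda^{\mathcal{XY}})\le(2\sqrt d+1)^2$.*

For the canonical basis, Lemma 1 gives $\Gamma(\lambda)=\max_{i\ne j}(1/\lambda(e_i)+1/\lambda(e_j))/4$, so $\Gamma^*=d/2$. Adding the arm $0$ creates the edges $e_i$ and raises $\Gamma^*$ to $d$.

**Sample complexity.** The price is not an artifact of least squares or of a particular stopping rule. Call a stopping time $\tau_\delta$ with recommendation $\hat x_\delta$ *$\delta$-correct* if $\mathbb P_\theta(\tau_\delta<\infty,\ \hat x_\delta\neq x^*(\theta))\le\delta$ for all $\theta\in\Theta$.

**Lemma 3.** *Fix a sequence of arms $x_1,x_2,\dots$, and let $\lambda$ be a limit point of its empirical frequencies. For any family of $\delta$-correct rules that sample along this sequence, and any $\theta\in\Theta$,*
$$\limsup_{\delta\to0}\frac{\mathbb E_\theta[\tau_\delta]}{\log(1/\delta)}\ge2\rho(\lambda,\theta).$$

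The optimal value of this limit for adaptive strategies is $2H_{\rm LB}(\theta)$ [2, 9]. A lower bound on $\Gamma^*$ is therefore a lower bound on what adaptivity gains, for some parameter, over any given static sequence.

## 4 A Lower Bound for Every Arm Set

If $\Lambda_\lambda$ is invertible and $x,x'$ are drawn independently from $\lambda$, then $\mathbb E\|x-x'\|_\lambda^2\ge2(d-1)$, while $\|x-x'\|_{\mathcal X}\le2$. So some difference of two arms always has a ratio of order $d$ in Lemma 1. The difficulty is that this difference need not be an edge. We show that a polytope needs many vertices to keep all its edges away from such directions.

**Normal form.** We first choose convenient coordinates, using the selection procedure of Dvoretzky and Rogers [4]. In this section the coordinates of $x$ are written $x(0),\dots,x(d-1)$.

**Lemma 4.** *Let $\lambda$ be a design, let $\eta\in(0,1)$, and set $\mu=(1-\eta)\lambda+\eta\lambda^G$. Then $\Gamma(\mu)\le\Gamma(\lambda)/(1-\eta)$. Moreover, after a linear change of coordinates:*

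*(i) $\Lambda_\mu$ is the identity, and $\|x\|^2\le d/\eta$ for all $x\in\mathcal X$;*

*(ii) there are vertices $z_0,\dots,z_{d-1}$ of $P$ with $z_i(i)\ge\sqrt{d-i}$ and $z_i(j)=0$ for $j>i$.*

**Rounding along edges.** If the price is small, every chord of $P$ parallel to an edge is short. Sliding along such chords leads from a point to a vertex without much change in a prescribed set of coordinates.

**Lemma 5.** *Suppose that $\Lambda_\mu$ is the identity. For every $p\in P$ and every set $I$ of coordinates, there is a vertex $v$ of $P$ with*
$$\sum_{i\in I}(v(i)-p(i))^2\le|I|\,\Gamma(\mu).$$

The proof combines the passage to a low-dimensional face used in the Shapley–Folkman lemma [15] with a randomized form of pipage rounding [1].

**Counting arms.** For each set of $2k$ coordinates among the first $d/2$, Lemma 4 yields a point of $P$ in which all these coordinates have size at least of order $\sqrt d/k$. If $\Gamma(\mu)\ll d/k^2$, Lemma 5 yields an arm that keeps half of them large. An arm has only $O(k^2)$ large coordinates, so it can serve very few of the sets.

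**Theorem 1.** *Let $k\ge1$ be an integer. If $K<\big(d/(3072k^2)\big)^k$, then*
$$\Gamma^*(\mathcal X)>\frac d{512k^2}.$$

**Corollary 1.** *There is a universal constant $c>0$ such that every arm set satisfies $\Gamma^*(\mathcal X)\ge c\,d/\log^2K$. For each $\epsilon\in(0,1/2)$ there is $c_\epsilon>0$ such that, whenever $K\le d^m$ and $1\le m\le d^{1/2-\epsilon}$,*
$$\Gamma^*(\mathcal X)\ge c_\epsilon\,d/m^2 .$$

Together with Lemma 2, this gives $\Gamma^*=\Theta(d)$ on every arm set of polynomial size. On such sets, both static allocations of [14] have a price within a constant factor of the best possible.

We have not optimized the constants in Theorem 1. For subquadratic arm sets, the sharp constant is that of the MAB.

**Theorem 2.** *Every arm set satisfies*
$$\Gamma^*(\mathcal X)\ge\Big(1-9\big(2K/d^2\big)^{1/8}\Big)\frac d2 .$$

Thus $(1/2-o(1))d\le\Gamma^*\le d$ when $K=o(d^2)$. The two examples after Lemma 2 attain the two ends.

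## 5 Arm Sets Suited to Static Allocation

**Matching the lower bound.** We start from the MAB and add arms that destroy its edges. Take $m$ perturbed copies of the simplex $\operatorname{conv}\{e_1,\dots,e_d\}$ and form their Minkowski average. The perturbations sum to zero, so the canonical basis remains available. An edge of the average changes only one copy, which reduces its variance under the uniform design to $O(d/m^2)$. The perturbations are nearly orthogonal, and this prevents the oracle from obtaining the same reduction.

**Theorem 3.** *For every integer $1\le m\le\sqrt d$, there is an explicit arm set in $\mathbb R^d$, containing $e_1,\dots,e_d$ and having at most $d^m$ arms, on which the uniform design $\lambda$ over $e_1,\dots,e_d$ satisfies*
$$\Gamma(\lambda)\le3500\,d/m^2 .$$

So the order $d/m^2$ in Corollary 1 is optimal. Taking $m=\lfloor\sqrt d\rfloor$ and comparing with the first part of Corollary 1 gives the following.

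**Corollary 2.** *For any constant $C\ge14000$, the smallest arm set spanning $\mathbb R^d$ with $\Gamma^*\le C$ has between $\exp(\sqrt{cd/C})$ and $\exp(\sqrt d\log d)$ arms.*

**Matching the oracle exactly.** Losing nothing at all is a much more rigid requirement.

**Theorem 4.** *We have $\Gamma^*(\mathcal X)=1$ if and only if an invertible linear map sends $\operatorname{conv}\mathcal X$ onto $[a,1]\times[-1,1]^{d-1}$ for some $a\in[-1,1]$.*

These boxes are two-level factorial experiments with main effects only. When $a=1$, the first coordinate is an intercept. The two-armed bandit is the case $d=2$, $a=1$, so the theorem lists all of its linear analogues. Each has at least $2^{d-1}$ arms.

## 6 Conclusions

The gap between static allocations and the oracle that [14] observed on one benchmark is present, with the same order $d$, on every arm set of polynomial size. With $d^m$ arms it can fall to order $d/m^2$ and no further, for $m\le d^{1/2-\epsilon}$, and it disappears only on boxes.

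Our bounds leave a factor $\log d$ in the exponent of Corollary 2. They also do not determine how many arms are needed for a price of at most $1+\epsilon$. A stable version of Theorem 4 would be a step toward that question.

## References

[1] A. Ageev and M. Sviridenko. Pipage rounding: a new method of constructing algorithms with proven performance guarantee. *J. Comb. Optim.*, 2004.

[2] R. Degenne, P. Ménard, X. Shang and M. Valko. Gamification of pure exploration for linear bandits. *ICML*, 2020.

[3] H. Dette. Designing experiments with respect to "standardized" optimality criteria. *J. Roy. Statist. Soc. B*, 1997.

[4] A. Dvoretzky and C. A. Rogers. Absolute and unconditional convergence in normed linear spaces. *Proc. Natl. Acad. Sci.*, 1950.

[5] G. Elfving. Optimum allocation in linear regression theory. *Ann. Math. Statist.*, 1952.

[6] E. Even-Dar, S. Mannor and Y. Mansour. Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems. *JMLR*, 2006.

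[7] T. Fiez, L. Jain, K. Jamieson and L. Ratliff. Sequential experimental design for transductive linear bandits. *NeurIPS*, 2019.

[8] I. D. Ivanović. Geometrical description of quantal state determination. *J. Phys. A*, 1981.

[9] Y. Jedra and A. Proutière. Optimal best-arm identification in linear bandits. *NeurIPS*, 2020.

[10] E. Kaufmann, O. Cappé and A. Garivier. On the complexity of best-arm identification in multi-armed bandit models. *JMLR*, 2016.

[11] J. Kiefer and J. Wolfowitz. The equivalence of two extremum problems. *Canad. J. Math.*, 1960.

[12] A. Maiti, Y. Xu and K. Jamieson. On the power of adaptivity for $\varepsilon$-best arm identification in linear bandits. arXiv:2605.15663, 2026.

[13] L. Maynard-Zhang, Z. Xiong, K. Jamieson and M. Fazel. On the complexity of best-arm identification in non-stationary linear bandits. arXiv:2603.10346, 2026.

[14] M. Soare, A. Lazaric and R. Munos. Best-arm identification in linear bandits. *NIPS*, 2014.

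[15] R. Starr. Quasi-equilibria in markets with non-convex preferences. *Econometrica*, 1969.

[16] G. Ziegler. *Lectures on Polytopes*. Springer, 1995.

## A Comparison with the Transductive Setting

Theorem 1 depends on the same vectors being both pulled and ranked. In the transductive model of [7] the two sets may differ, and then no such bound holds.

Suppose that we pull the rows of a $d\times d$ Hadamard matrix and rank the canonical basis. The uniform design has the identity as its matrix, so $\|e_i-e_j\|_\lambda^2=2$. Under any design $\nu$ we have $e_i^\top\Lambda_\nu e_i=1$, hence $\|e_i-e_j\|_\nu\ge1$. The uniform design is therefore within a factor $2$ of the oracle for every parameter, although the problem involves only $2d$ vectors.

## B Proofs

### B.1 Lemmas

*Proof of Lemma 1.* Call the right-hand side $\gamma$.

**Upper bound.** We may assume $\gamma<\infty$. Fix $\theta\in\Theta$ and write $H=H_{\rm LB}(\theta)$. Let $y_j=x^*-x_j$, where $x_j$ runs over the vertices adjacent to $x^*$. If $\lambda^*$ is the oracle design, Proposition 1 gives
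$$\|y_j\|_{\mathcal X}\le\|y_j\|_{\lambda^*}\le\sqrt H\,y_j^\top\theta .$$
By Proposition 2(a), every arm $x$ satisfies $x^*-x=\sum_jc_jy_j$ with $c_j\ge0$. Hence
$$\|x^*-x\|_\lambda\le\sum_jc_j\|y_j\|_\lambda\le\sqrt{\gamma H}\sum_jc_j\,y_j^\top\theta=\sqrt{\gamma H}\,(x^*-x)^\top\theta ,$$
which says that $\rho(\lambda,\theta)\le\gamma H$.

**Lower bound.** Fix an edge $[x,x']$ and put $y=x-x'$. Choose $w$ such that this edge is the set of maximizers of $q\mapsto w^\top q$ on $P$, and let $\theta_t=y/\|y\|^2+tw$. An arm $x-sy$ on the edge trails $x$ by exactly $s$. Every arm off the edge trails $x$ by an amount that tends to infinity with $t$. So for large $t$ the unique best arm is $x$, and $\rho(\lambda,\theta_t)\ge\|y\|_\lambda^2$.

Let $\lambda_y$ attain the minimum in Proposition 1, and put $\nu=(1-\eta)\lambda_y+\eta\lambda^G$ with $\eta\in(0,1)$. Since $\Lambda_\nu$ is invertible,
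$$\limsup_{t\to\infty}H_{\rm LB}(\theta_t)\le\lim_{t\to\infty}\rho(\nu,\theta_t)=\|y\|_\nu^2\le\frac{\|y\|_{\mathcal X}^2}{1-\eta}.$$
Letting $\eta\to0$ gives $\Gamma(\lambda)\ge\|y\|_\lambda^2/\|y\|_{\mathcal X}^2$. ∎

*Proof of Lemma 2.* The triangle inequality gives $\|y\|_\lambda\le\|y\|_{\mathcal X}\max_x\|x\|_\lambda$. Hence $\Gamma(\lambda)\le\max_x\|x\|_\lambda^2$, which proves the claim for $\lambda^G$.

For $\lambda=\lambda^{\mathcal{XY}}$, comparison with $\lambda^G$ gives $\|x-x'\|_\lambda\le2\sqrt d$ for all arms $x,x'$. The mean $\bar x=\sum_x\lambda(x)x$ satisfies $\|\bar x\|_\lambda\le1$ by Jensen's inequality. Therefore $\|x\|_\lambda\le\|x-\bar x\|_\lambda+1\le2\sqrt d+1$. ∎

*Proof of Lemma 3.* Fix $0<r<\rho(\lambda,\theta)$. By the definition of $\|\cdot\|_\lambda$, there are $y=x^*-x$ and $u$ such that
$$D:=u^\top\Lambda_\lambda u<1/r\qquad\text{and}\qquad y^\top u>y^\top\theta .$$
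Both conditions are open in $u$, so we may assume that $\theta'=\theta-u$ belongs to $\Theta$. Since $y^\top\theta'<0$, the arm $x^*$ is not best for $\theta'$.

Let the empirical frequencies converge to $\lambda$ along times $n_j\to\infty$. Let $\ell_j$ be the log-likelihood ratio of $\theta$ to $\theta'$ for the first $n_j$ rewards. Under $\theta$, it is Gaussian with variance $(D+o(1))n_j$ and mean equal to half its variance.

Choose $b\in(D/2,1/(2r))$ and set $\delta_j=e^{-n_j/(2r)}$. The event $E_j=\{\tau_{\delta_j}\le n_j,\ \hat x_{\delta_j}=x^*\}$ has probability at most $\delta_j$ under $\theta'$. A change of measure gives
$$\mathbb P_\theta(\tau_{\delta_j}\le n_j)\le\delta_j+\mathbb P_\theta(E_j)\le\delta_j+\mathbb P_\theta(\ell_j>bn_j)+e^{bn_j}\delta_j\longrightarrow0 .$$
Hence $\mathbb E_\theta[\tau_{\delta_j}]\ge(1-o(1))n_j=(2r-o(1))\log(1/\delta_j)$. Finally let $r\uparrow\rho(\lambda,\theta)$. ∎

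*Proof of Lemma 4.* The bound on $\Gamma(\mu)$ follows from $\Lambda_\mu\succeq(1-\eta)\Lambda_\lambda$. Since $\Lambda_\mu\succeq\eta\Lambda_{\lambda^G}$, applying $\Lambda_\mu^{-1/2}$ to the arms gives (i).

Suppose that linearly independent $z_0,\dots,z_{i-1}$ have been chosen, and let $W$ be their span. As $\Lambda_\mu$ is the identity,
$$\sum_x\mu(x)\operatorname{dist}(x,W)^2=d-i .$$
The distance to $W$ is convex, so some vertex $z_i$ is at distance at least $\sqrt{d-i}$ from $W$. Expressing the arms in the Gram–Schmidt basis of $z_0,\dots,z_{d-1}$ gives (ii) and preserves (i). ∎

*Proof of Lemma 5.* Write $\gamma=\Gamma(\mu)$. We first prove the following claim by induction on $j$: every point $q$ in a face of dimension at most $j$ is the mean of a random vertex $V$ with $\mathbb E\|V-q\|^2\le j\gamma$.

The claim is trivial when $q$ is a vertex. Otherwise, let $F$ be the smallest face containing $q$, and let $y$ be the vector of an edge of $F$. The line $q+\mathbb Ry$ meets $F$ in a segment $[q',q'']$ whose endpoints lie in proper faces of $F$. The vector $q'-q''$ is a multiple of $y\in\mathcal E$, so Lemma 1 gives
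$$\|q'-q''\|^2\le\gamma\,\|q'-q''\|_{\mathcal X}^2\le4\gamma .$$
Choose a random endpoint $Q\in\{q',q''\}$ with mean $q$. Then $\mathbb E\|Q-q\|^2\le\|q'-q''\|^2/4\le\gamma$. Conditionally on $Q$, draw $V$ by the induction hypothesis. The increments $Q-q$ and $V-Q$ are uncorrelated, so their second moments add. This proves the claim.

Now let $q$ be an extreme point of the nonempty polytope $\{q\in P:\ q(i)=p(i)\text{ for all }i\in I\}$. Let $F$ be the smallest face of $P$ containing $q$, so that $q$ lies in the relative interior of $F$. If $\dim F>|I|$, some nonzero vector parallel to $F$ vanishes on $I$. We could then move $q$ both ways along this vector, contradicting extremality. Hence $\dim F\le|I|$.

The claim now provides a vertex $v$ with $\|v-q\|^2\le|I|\gamma$. Restricting to the coordinates in $I$ proves the lemma. ∎

### B.2 Proofs of Theorem 1, Corollary 1 and Theorem 2

*Proof of Theorem 1.* Suppose that some design has $\Gamma(\lambda)\le d/(512k^2)$. We show that $K\ge(d/(3072k^2))^k$. Since $\Gamma(\lambda)\ge1$, we have $d\ge512k^2$.

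Apply Lemma 4 with $\eta=1/2$, and set
$$N=\lfloor d/2\rfloor,\qquad a=\frac{\sqrt{d/2}}{4k}.$$
Then $N\ge\max\{2k,d/3\}$, every arm has $\|x\|^2\le2d$, and $\Gamma(\mu)\le d/(256k^2)=a^2/8$. Call a coordinate $i$ *large* for an arm $x$ if $|x(i)|\ge a/2$. Each arm has at most $2d/(a/2)^2=256k^2$ large coordinates.

**Step 1: a point with prescribed large coordinates.** Fix $I\subseteq\{1,\dots,N\}$ with $|I|=2k$. Consider the points
$$p=\frac1{2k}\sum_{i\in I}w_i\in P,\qquad w_i\in\{z_0,z_i\}.$$
By Lemma 4(ii), for $i\in I$ the coordinate $p(i)$ depends only on those $w_j$ with $j\ge i$. Choose the $w_i$ in decreasing order of $i$. The two choices of $w_i$ give values of $p(i)$ that differ by $z_i(i)/(2k)\ge2a$, so one of them has $|p(i)|\ge a$. We obtain $p\in P$ with $|p(i)|\ge a$ for all $i\in I$.

**Step 2: rounding.** Lemma 5 gives a vertex $v$, which is an arm, such that
$$\sum_{i\in I}(v(i)-p(i))^2\le2k\,\Gamma(\mu)\le k\,(a/2)^2 .$$
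At most $k$ of the terms exceed $(a/2)^2$. So at least $k$ elements of $I$ are large for $v$.

**Step 3: counting.** Draw the $2k$ elements of $I$ from $\{1,\dots,N\}$ uniformly without replacement. For a fixed arm, the probability that at least $k$ of them are large is at most
$$\binom{2k}k\Big(\frac{256k^2}N\Big)^k\le\Big(\frac{3072k^2}d\Big)^k .$$
By Step 2, for every $I$ this event occurs for some arm. A union bound gives $1\le K(3072k^2/d)^k$. ∎

*Proof of Corollary 1.* Take $k=\lfloor\log K\rfloor+1$, so that $\log K<k\le3\log K$. If $d\ge3072e\,k^2$, Theorem 1 applies and gives $\Gamma^*>d/(512k^2)$. Otherwise $\Gamma^*\ge1>d/(3072e\,k^2)$. This proves the first claim.

For the second, take $k=\lceil m/\epsilon\rceil\le2m/\epsilon$. Then
$$\frac d{3072k^2}\ge\frac{\epsilon^2d^{2\epsilon}}{12288}>d^\epsilon$$
once $d$ exceeds some $d_0(\epsilon)$. In that case $(d/(3072k^2))^k>d^m\ge K$, and Theorem 1 gives $\Gamma^*\ge\epsilon^2d/(2048m^2)$. If $d\le d_0(\epsilon)$, then $\Gamma^*\ge1\ge d/(d_0(\epsilon)m^2)$. ∎

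*Proof of Theorem 2.* Let $\eta=(2K/d^2)^{1/8}$. We may assume $\eta<1/9$, since otherwise the bound is trivial. Fix a design $\lambda$ and apply Lemma 4 with this $\eta$. In this proof, call $i$ *large* for $x$ if $|x(i)|>\eta\sqrt d$. Each arm has fewer than $\eta^{-3}$ large coordinates.

Put $N=\lceil\eta d\rceil$. Since $\eta^4d=\sqrt{2K}\ge2$, we have $N\ge2$. Therefore
$$N(N-1)\ge\eta^2d^2/2=K\eta^{-6}.$$
Counting ordered pairs shows that there are distinct $i,j\in\{0,\dots,N-1\}$ that are not both large for any arm.

We have $z_i(i)\ge\sqrt{(1-\eta)d}\ge(1-\eta)\sqrt d$. So $i$ is large for $z_i$, and $|z_i(j)|\le\eta\sqrt d$. The same holds with $i$ and $j$ exchanged. By Proposition 2(b), there is an edge path from $z_i$ to $z_j$ whose vertices all satisfy
$$x(i)+x(j)\ge(1-2\eta)\sqrt d .$$
At each vertex of this path, one of the two coordinates is at most $\eta\sqrt d$ in absolute value. The other is then at least $(1-3\eta)\sqrt d$, and hence large.

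The large coordinate is $i$ at the start of the path and $j$ at its end, so it changes across some edge $y$. For that edge, both $|y(i)|$ and $|y(j)|$ are at least $(1-4\eta)\sqrt d$. Since $\|y\|_{\mathcal X}\le2$, Lemmas 1 and 4 give
$$\Gamma(\lambda)\ge(1-\eta)\Gamma(\mu)\ge(1-\eta)(1-4\eta)^2\,\frac d2\ge(1-9\eta)\frac d2 .\qquad∎$$

## C Proof of Theorem 3

If $m=1$ or $d<256$, then $m^2<256$ and the canonical basis, whose price is $d/2$, already satisfies the bound. Assume from now on that $m\ge2$ and $d\ge256$.

**Nearly orthogonal vectors.** We use the quadratic-phase vectors of [8]. By Bertrand's postulate, there is an odd prime $q$ with $d/4<q\le d/2$. Consider the $q^2$ unit vectors
$$q^{-1/2}\big(e^{2\pi\sqrt{-1}\,(\alpha t^2+\beta t)/q}\big)_{t\in\mathbb Z_q}\in\mathbb C^q,\qquad\alpha,\beta\in\mathbb Z_q .$$
Two distinct vectors with the same $\alpha$ are orthogonal. If their values of $\alpha$ differ, their inner product is a normalized quadratic Gauss sum, of modulus $q^{-1/2}$.

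Regard these vectors as elements of $\mathbb R^{2q}\subseteq\mathbb R^d$. Since $q^2>d^2/16\ge md$, we can select $md$ distinct ones and label them $h_{j,i}$, with $j\in\mathbb Z_m$ and $1\le i\le d$. Let $\mathcal H$ consist of these vectors and $e_1,\dots,e_d$. Any two distinct members of $\mathcal H$ have inner product at most $\kappa=q^{-1/2}$ in absolute value, and
$$\kappa\le2/\sqrt d\le\min\{1/8,\ 2/m\}.$$

**The arm set.** Define
$$s_{j,i}=e_i+h_{j,i}-h_{j+1,i},\qquad\mathcal X=\Big\{\frac1m\sum_{j\in\mathbb Z_m}s_{j,i_j}:\ 1\le i_j\le d\text{ for each }j\Big\}.$$
There are at most $d^m$ arms. If all $i_j$ equal $i$, the sum telescopes and the arm is $e_i$. The uniform design $\lambda$ on the canonical basis has $\|y\|_\lambda^2=d\|y\|^2$.

**The edges.** The polytope $P$ is the Minkowski sum of the polytopes $\frac1m\operatorname{conv}\{s_{j,1},\dots,s_{j,d}\}$, for $j\in\mathbb Z_m$. By Proposition 2(c), each edge of $P$ is parallel to a vector $y=s_{j,i}-s_{j,i'}$ with $i\ne i'$. This vector is a signed sum of six distinct members of $\mathcal H$, so
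$$\|y\|_\lambda^2\le d\,(6+30\kappa)\le10d .$$

Take $u=h_{j,i}$. Then $u^\top y\ge1-5\kappa\ge3/8$. For any arm $x$, the vector $mx$ is a signed sum of $3m$ members of $\mathcal H$, possibly with repetitions. In this sum $u$ appears at most once with a plus sign and at most once with a minus sign. Hence
$$|u^\top x|\le\frac1m+3\kappa\le\frac7m .$$
The dual formula for the Elfving norm gives $\|y\|_{\mathcal X}\ge3m/56$. By Lemma 1,
$$\Gamma(\lambda)\le10d\Big(\frac{56}{3m}\Big)^2\le\frac{3500\,d}{m^2}.\qquad∎$$

## D Proof of Theorem 4

**Sufficiency.** Let $P=[a,1]\times[-1,1]^{d-1}$. The points of $\{1\}\times\{-1,1\}^{d-1}$ are vertices, hence arms, and the uniform design on them has the identity as its matrix. Every edge is parallel to some $e_i$, and the test vector $u=e_i$ shows that $\|e_i\|_{\mathcal X}\ge1$. By Lemma 1, this design has price $1$.

**Necessity.** Let $\Gamma(\lambda)=1$, and let $S$ be the support of $\lambda$. Let $L$ be the span of $\mathcal E$. It is the direction space of $P$, so its dimension $D$ is $d$ or $d-1$.

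Every edge vector has finite $\|\cdot\|_\lambda$, so $\operatorname{span}S$ contains $L$. It also contains an arm, and therefore all of $\mathcal X$. Thus $S$ spans $\mathbb R^d$, and we may change coordinates so that $\Lambda_\lambda$ is the identity. Let $U$ contain one unit vector from each line spanned by an element of $\mathcal E$.

**Step 1: edge directions take only the values $\pm1$ on $S$.** Let $u\in U$. By Lemma 1 and Proposition 1, $\|u\|_{\mathcal X}=1$. So there is $f$ with $f^\top u=1$ and $|f^\top x|\le1$ for all arms $x$. Then
$$\|f\|^2=\sum_x\lambda(x)(f^\top x)^2\le1 .$$
Equality must hold in the Cauchy–Schwarz inequality $1=f^\top u\le\|f\|$, which forces $f=u$. Consequently,
$$|u^\top x|\le1\ \text{ for }x\in P,\qquad u^\top s\in\{-1,1\}\ \text{ for }s\in S.\tag{1}$$

For $s\in S$, put $u_s=(u^\top s)u$. By (1), $s$ maximizes $u_s^\top x$ over $P$. So every $u\in U$ is orthogonal to the smallest face containing $s$. That face therefore has no edge, and $s$ is a vertex.

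Let $U_s\subseteq U$ be the set of directions of the edges at $s$. It spans $L$ by Proposition 2(a). For $u\in U_s$, the corresponding edge must leave $s$ in the direction $-u_s$. Since $s$ also maximizes $w_s^\top x$ for each $w\in U$, we get
$$w_s^\top u_s\ge0\qquad\text{for all }u\in U_s,\ w\in U.\tag{2}$$

**Step 2: two support points split $L$.** Fix $s,t\in S$, and partition $U$ into the two classes $U^\pm=\{u\in U:\ u^\top t=\pm u^\top s\}$. Put
$$L_s^\pm=\operatorname{span}(U_s\cap U^\pm),\qquad L_t^\pm=\operatorname{span}(U_t\cap U^\pm).$$
Suppose that $u\in U_s$ and $w\in U_t$ lie in different classes. Then $u_s^\top w_s=-u_t^\top w_t$. Both inner products are nonnegative, by (2) at $s$ and at $t$ respectively, so $u\perp w$. Hence $L_s^+\perp L_t^-$ and $L_s^-\perp L_t^+$.

Since $L_s^++L_s^-=L_t^++L_t^-=L$, it follows that
$$2D\le\dim L_s^++\dim L_s^-+\dim L_t^++\dim L_t^-\le2D .$$
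All the dimension inequalities are thus equalities. So $L=L_s^+\oplus L_s^-$, and $L_s^\pm$ is the orthogonal complement of $L_t^\mp$ in $L$.

By the definition of the classes, $s\pm t$ is orthogonal to $U^\mp$. Writing $\Pi$ for the orthogonal projection onto $L$, we conclude that
$$L=L_s^+\oplus L_s^-,\qquad\Pi(s+t)\in L_s^+,\qquad\Pi(s-t)\in L_s^-.\tag{3}$$

**Step 3: $U_s$ is an orthonormal basis of $L$.** Fix $s\in S$. For distinct $u,w\in U_s$,
$$\sum_{t\in S}\lambda(t)(u^\top t)(w^\top t)=u^\top w\in(-1,1).$$
The product $(u^\top t)(w^\top t)$ therefore takes both values $\pm1$ on $S$. So some $t\in S$ puts $u$ and $w$ in different classes.

A minimal linear dependence within $U_s$ would involve two distinct vectors $u,w$. For this choice of $t$, the direct sum in (3) would split it into two shorter dependences, a contradiction. Hence $U_s$ is a basis of $L$.

Let $(u^*)_{u\in U_s}$ be the dual basis in $L$, and take any $u\in U_s$ and $t\in S$. If $u\in U^+$, then $u^*\perp L_s^-$, and (3) gives $u^{*\top}(s-t)=0$. If $u\in U^-$, then $u^*\perp L_s^+$, and (3) gives $u^{*\top}(s+t)=0$. In both cases,
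$$u^{*\top}t=(u^{*\top}s)(u^\top s)\,u^\top t .$$
This holds for all $t$ in the spanning set $S$, so $u^*$ is a multiple of $u$. Thus $U_s$ is orthonormal.

**Step 4: $P$ is a box.** Let $w\in U$ and expand $w_s=\sum_{u\in U_s}c_uu_s$. By (2), every $c_u$ is nonnegative. Moreover,
$$\sum_uc_u^2=\|w_s\|^2=1,\qquad\sum_uc_u=w_s^\top s=1 .$$
So exactly one coefficient is nonzero, and $U=U_s$.

At any vertex of $P$, the edges span $L$ and no two of them point in opposite directions. The cone at that vertex is therefore an orthant for the basis $U$. By Proposition 2(a), $P$ is a box with sides parallel to the vectors of $U$.

Use the vectors $u_s$ as coordinate axes. If $D=d-1$, add a unit normal to $L$. The coordinate along this normal is constant on $P$ and has second moment $1$ under $\lambda$, so we can orient the normal to make it equal to $1$.

In these orthonormal coordinates, (1) gives $S\subseteq\{-1,1\}^d$ and $P=\prod_i[a_i,1]$ with $a_i\in[-1,1]$. If $a_i>-1$, then coordinate $i$ equals $1$ on all of $S$. Two such coordinates would give an off-diagonal entry $1$ in $\Lambda_\lambda$, which is the identity. So $a_i=-1$ for all but at most one $i$, as required. ∎
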